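# Limits of Discount Annealing for Dynamic Consensus: Input Thresholds and Two-Valued Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which communication graphs place a ceiling on the instability of the agents that can reach consensus over them. Equivalently, it determines which graphs limit how far the discount factor of the modal consensus cost can be annealed. For agents with $m$ inputs and arbitrary order, a ceiling exists if and only if no polynomial of degree at most $m$ takes exactly two values on the nonzero Laplacian spectrum. The spectral spread therefore does not decide the matter. When there is no ceiling, the exact order of growth of the tolerable instability with the state dimension is obtained. Two further thresholds are derived for linear protocols with memory. Every stabilizable and detectable agent of rank $m$ can be synchronized if and only if there are at most $m+1$ distinct nonzero Laplacian eigenvalues, whereas the threshold for generic agents is set by a two-valued polynomial with a sign condition at the origin. The impossibility results rest on the recently proved modified Cartan conjecture.

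## 1 Introduction

Identical linear agents coupled through relative states reach consensus exactly when one gain $K$ stabilizes $A-\lambda BK$ at every nonzero Laplacian eigenvalue $\lambda$ [1]. In [2], such a gain is learned by federated policy gradient with the discount annealing of [3, 4]. The method starts from $K=0$ at a discount factor below $\rho(A)^{-2}$ and inflates that factor toward one. Its guarantees assume a small spectral spread, yet its two-input experiments succeed on graphs where Riccati-based designs fail. This raises a question that precedes any convergence analysis: *by what factor can the discount be inflated on a given graph, and is that factor bounded over all agents with a given number of inputs?*

The established limits involve only the extreme eigenvalues. For controllable single-input agents without stable modes, You and Xie [5] showed that consensus is possible exactly when $|\det A|<(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. Dynamic filters and multiple inputs were considered in [6]. Such conditions are closely related to the optimal gain margin [7], for which a whole interval of gains must be stabilized. A graph supplies only finitely many gains. For integrators with memory, the interval bound on the convergence rate is known to be beatable on star graphs [8, 9].

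For finitely many gains, the closest result is due to Gündeş [10], who proved that any plant and any one positive multiple of it share a stabilizing controller. For three scalar plants, obstructions of Picard–Landau type arise [11, 12]. The qualitative single-input picture is thus classical. Generic tuples of multivariable plants were treated in [13, 14], but multiples of one plant share their poles and zeros and are far from generic.

The present paper settles the question for every real Laplacian spectrum and every number of inputs. With $s$ denoting the number of distinct nonzero eigenvalues, its contributions are as follows:

- **(i)** The annealing range is shown to be bounded exactly when $m$ is below the least degree of a two-valued polynomial on the spectrum. Otherwise, for $m<s$, the largest tolerable spectral radius at order $n$ grows like $n^{1/p}$, with an exact constant, or like $(n/\log n)^{1/p}$. The integer $p$ is given explicitly (Theorem 1).
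- **(ii)** Any $m+1$ positive multiples of a plant of rank $m$ are shown to be simultaneously stabilizable. For every set of $m+2$ positive gains, some plant of rank $m$ fails. This is the sharp multivariable extension of [10] (Theorem 2).
- **(iii)** The exact number of inputs required for generic agents is determined. It can be strictly smaller than $s-1$ (Theorem 3).

Two main tools are borrowed. The first is the theorem of Eremenko, Xu and Zhang [15], which completes work of Bloch and Cartan [16] on zero-free functions. The second is the parity interlacing theorem [17, 18].

*Notation:* The spectral radius is denoted by $\rho(\cdot)$ and the open unit disc by $\mathbb D$. A matrix is Schur if its spectral radius is less than one. Transfer functions are written in the delay variable $w=1/z$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

## 2 Problem Formulation

Consider $N$ agents on a graph with Laplacian $\mathcal L$,
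$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-K\sum_j\mathcal L_{ij}x_j(k),
$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$.

**Assumption 1.** The graph has a spanning tree, and the spectrum of $\mathcal L$ is real.

The eigenvalues then satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $\Lambda$ be the set of distinct nonzero eigenvalues, and let $s=|\Lambda|$.

**Assumption 2.** $s\ge2$.

The excluded case is the stabilization of a single plant. With $F_\lambda=A-\lambda BK$ and $Q,R\succ0$, the discounted cost of [2] is
$$
J_{\rm con}(K\mid\gamma)=\frac1{N-1}\sum_{i=2}^N\sum_{k\ge0}\gamma^k\operatorname{Tr}\big[(F_{\lambda_i}^k)^T(Q+K^TRK)F_{\lambda_i}^k\big].
$$
It is finite exactly when $\sqrt\gamma F_\lambda$ is Schur for every $\lambda\in\Lambda$. If this holds at $\gamma=1$, then $K$ is called a *consensus gain*.

The zero gain has finite cost for $\gamma<\gamma_{\rm ol}=\rho(A)^{-2}$. Let $\gamma_{\rm cr}$ be the supremum of all $\gamma>0$ at which some gain has finite cost. No annealing scheme can pass $\gamma_{\rm cr}$, so $\gamma_{\rm cr}/\gamma_{\rm ol}$ is the *annealing range* of the agent. Define
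$$
\rho_{m,n}=\sup\{\rho(A):\ (A,B)\text{ has }n\text{ states, }m\text{ inputs and a consensus gain}\}.
$$
Rescaling $(A,B)$ by $\sqrt\gamma$ shows that the supremum of the annealing range, over non-nilpotent agents of these dimensions, is $\rho_{m,n}^2$. Padding with zeros shows that $\rho_{m,n}$ is nondecreasing in both indices. Its behavior is determined in Section 3.

## 3 The Annealing Range via Modal Determinants

### 3.1 Two-valued polynomials on the spectrum

For nonempty $S\subseteq\Lambda$, let $\phi_S$ be the polynomial of degree less than $s$ that equals $1$ on $S$ and $0$ on $\Lambda\setminus S$. In particular, $\phi_\Lambda=1$. With $S$ ranging over nonempty proper subsets, define
$$
d=\min_S\deg\phi_S,\qquad d^+=\min\{\deg\phi_S:\ \phi_S(0)\le0\}.
$$
Thus $d$ is the least degree of a polynomial taking exactly two values on $\Lambda$. For arithmetic progressions, this quantity was studied by von zur Gathen and Roche [19].

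Counting the zeros of $\phi_S$ and $1-\phi_S$ gives $\deg\phi_S\ge\max(|S|,s-|S|)$ for proper $S$. Set
$$
\omega_\lambda=\phi_{\{\lambda\}}(0)=\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{\mu}{\mu-\lambda},\qquad v_S(\lambda)=\prod_{\mu\in\Lambda\setminus S}\Big(1-\frac\lambda\mu\Big).
$$
Then $\sum_{\lambda\in S}\omega_\lambda=\phi_S(0)$, $v_S(0)=1$ and $\deg v_S\le\deg\phi_S$. The weight $\omega_\lambda$ is negative at the second smallest point of $\Lambda$. Hence
$$
s/2\le d\le d^+\le s-1 .
$$

Now let $d\le m<s$. A real polynomial $\psi$ of degree at most $m$ is called *admissible* if every level set $S$ of $\psi|_\Lambda$ satisfies $\deg\phi_S\le m$. Let $p$ be the least degree of a nonconstant admissible polynomial, so that $1\le p\le d$.

Let $\Psi$ consist of the admissible polynomials of degree at most $p$ with $\max_\Lambda|\psi|\le1$. This set is a finite union of unit balls of subspaces, and is therefore compact. Define
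$$
E_\psi(\zeta)=\sum_{\lambda\in\Lambda}\omega_\lambda e^{-\zeta\psi(\lambda)},\qquad
\zeta_*=\inf\{|\zeta|:\ \zeta\in\mathbb C,\ \psi\in\Psi,\ E_\psi(\zeta)=0\}.
$$
Since $E_\psi(\zeta)\to1$ uniformly on $\Psi$ as $\zeta\to0$, it holds that $\zeta_*\in(0,\infty]$.

### 3.2 Realization and splitting of modal determinants

The *modal determinant* of $(A,B,K)$ is $f(w,\lambda)=\det(I_n-wF_\lambda)$. The zeros of $f(\cdot,0)$ are the reciprocals of the nonzero eigenvalues of $A$. The gain $K$ is a consensus gain exactly when $f(\cdot,\lambda)$ has no zero in $\overline{\mathbb D}$ for each $\lambda\in\Lambda$.

**Lemma 1.** Every modal determinant with $m$ inputs has the form
$$
f(w,\lambda)=\sum_{j=0}^m(\lambda w)^jc_j(w),\qquad c_j\in\mathbb R[w],\quad c_0(0)=1. \tag{1}
$$
Conversely, if $L\ge1$ and all $\deg c_j\le L$, then (1) is the modal determinant of some gain for a controllable agent with $L+m$ states and $m$ inputs.

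The proof is deferred to Appendix A.

For a consensus gain and $\lambda\in\Lambda$, write $f(w,\lambda)=e^{h_\lambda(w)}$ on $\mathbb D$, where
$$
h_\lambda(w)=-\sum_{j\ge1}\frac{t_j(\lambda)}jw^j,\qquad t_j(\lambda)=\operatorname{Tr}F_\lambda^j. \tag{2}
$$
Each $t_j$ is a real polynomial of degree at most $j$, and $|t_j|\le n$ on $\Lambda$. If $m<s$, Lagrange interpolation recovers the open loop from the closed loops:
$$
f(w,0)=\sum_{\lambda\in\Lambda}\omega_\lambda e^{h_\lambda(w)}. \tag{3}
$$
The next lemma shows that the modes fall into groups within which they remain close, however large the order is.

**Lemma 2.** Let $m<s$. Consider any sequence of $m$-input agents with consensus gains, of arbitrary state dimensions. There are a subsequence, a partition $\Pi$ of $\Lambda$, and constants $r,\kappa>0$ such that each $S\in\Pi$ satisfies $\deg\phi_S\le m$ and, along the subsequence,
$$
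|h_\lambda(w)-h_\mu(w)|\le\kappa|w|\qquad(\lambda,\mu\in S,\ |w|\le r). \tag{4}
$$

The proof is deferred to Appendix B. After a point $\lambda_S$ is chosen in each block, (3) and (4) give, uniformly along the subsequence,
$$
f(w,0)=\sum_{S\in\Pi}\big(\phi_S(0)+O(|w|)\big)f(w,\lambda_S). \tag{5}
$$

### 3.3 The exact growth law

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold.

**(a)** If $m<d$, then $\sup_n\rho_{m,n}<\infty$.

**(b)** If $d\le m<s$, then every $\rho_{m,n}$ is finite and, as $n\to\infty$,
$$
\rho_{m,n}\sim\Big(\frac n{p\,\zeta_*}\Big)^{1/p}\quad\text{if }\zeta_*<\infty,\qquad
\rho_{m,n}=\Theta\Big(\Big(\frac n{\log n}\Big)^{1/p}\Big)\quad\text{if }\zeta_*=\infty .
$$

**(c)** If $m\ge s$, then $\rho_{m,n}=\infty$ for every $n\ge s$.

*Proof:* The two extreme regimes are treated first, followed by the upper and lower bounds in (b).

*(i) The bounded regime.* Suppose that $m<d$ and that $\rho(A)\to\infty$ along a sequence of agents with consensus gains. The polynomials $f(\cdot,0)$ then have zeros tending to $0$. Since $m<d$, the partition in Lemma 2 is $\{\Lambda\}$. Hence (5) reads $f(w,0)=(1+O(|w|))f(w,\lambda_\Lambda)$. The right side has no zero in a fixed disc about $0$, which is a contradiction.

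*(ii) The unconstrained regime.* It suffices to take $n=m=s$. Let $T$ be the permutation matrix of an $s$-cycle, and set
$$
A=\alpha T,\qquad B=I_s,\qquad K=\alpha\operatorname{diag}(1/\mu)_{\mu\in\Lambda}\,T .
$$
For $\lambda\in\Lambda$, the matrix $F_\lambda$ is a weighted cycle with one zero weight, so it is nilpotent. Since $\rho(A)=|\alpha|$ is arbitrary, (c) follows.

*(iii) Upper bounds in (b).* By (2), $|h_\lambda(w)|\le n|w|/(1-|w|)$. Since the weights in (3) sum to one, $f(\cdot,0)$ has no zero in a disc depending only on $n$ and $\Lambda$. Thus $\rho_{m,n}<\infty$.

Now take any sequence of agents with consensus gains and $n\to\infty$, and pass to the subsequence of Lemma 2. For $j\le p$, let $V_j$ be the space of real polynomials of degree at most $j$, with the maximum norm on $\Lambda$. Let $W_j\subseteq V_j$ consist of those that are constant on each block of $\Pi$. Their level sets are unions of blocks, so they are admissible. In particular, $W_j$ contains only constants when $j<p$.

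Cauchy's estimate applied to (4) gives $t_j(\lambda)-t_j(\mu)=O(1)$ within each block, for $j\le p$. The largest oscillation within a block and the distance to $W_j$ are seminorms on $V_j$ with the same kernel. They are therefore equivalent, and $\operatorname{dist}(t_j,W_j)=O(1)$.

It follows that $t_j$ is within $O(1)$ of a constant for $j<p$. Since $|t_p|\le n$, it also follows that $t_p=n\psi+O(1)$ on $\Lambda$ for some $\psi\in\Psi$ depending on the agent. With $\zeta=nw^p/p$, expansion (2) becomes
$$
h_\lambda(w)=g(w)-\zeta\psi(\lambda)+O\big(|w|+n|w|^{p+1}\big)\qquad(|w|\le\tfrac12),
$$
where $g$ does not depend on $\lambda$. Substitution into (3) yields
$$
e^{-g(w)}f(w,0)=E_\psi(\zeta)+O\big(e^{|\zeta|}n^{-1/p}\log^2n\big)\qquad(|\zeta|\le\log n). \tag{6}
$$

Suppose that $\zeta_*<\infty$ and $\limsup\rho_{m,n}^p/n>1/(p\zeta_*)$. The sequence can then be chosen so that each $f(\cdot,0)$ has a zero with $|\zeta|\le\zeta_*-\epsilon$, for a fixed $\epsilon>0$. By (6) and compactness, some $E_\psi$ with $\psi\in\Psi$ has a zero of modulus at most $\zeta_*-\epsilon$. This contradicts the definition of $\zeta_*$.

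Suppose instead that $\zeta_*=\infty$. Each $E_\psi$ is then zero-free and of exponential type, with $E_\psi(0)=1$. By Hadamard's theorem it is a single exponential. Linear independence of exponentials gives
$$
\phi_{S_0}(0)=1\text{ for one level set }S_0\text{ of }\psi,\qquad\phi_S(0)=0\text{ for the others}. \tag{7}
$$
Thus $|E_\psi(\zeta)|\ge e^{-|\zeta|}$. For large $n$, this exceeds the error in (6) throughout $|\zeta|\le(\log n)/(3p)$. Hence $\rho(A)^p\le3n/\log n$ eventually along the subsequence. The original sequence was arbitrary, so $\rho_{m,n}^p\le3n/\log n$ for all large $n$.

*(iv) Lower bounds in (b).* Let $\psi\in\Psi$ satisfy $\max_\Lambda|\psi|<1$. For an integer $\nu\ge1$, define
$$
f_\nu(w,\lambda)=\sum_S\phi_S(\lambda)\big(1-\psi(S)w^p\big)^\nu,
$$
where $S$ runs over the level sets of $\psi$. The coefficient of $w^{pj}$ is a multiple of the interpolation polynomial of $\psi^j$ on $\Lambda$. Its degree is at most $m$ by admissibility. Its degree is also at most $pj$, because interpolation does not raise degrees. Thus $f_\nu$ has the form (1).

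For $\lambda\in\Lambda$, it equals $(1-\psi(\lambda)w^p)^\nu$, which has no zero in $\overline{\mathbb D}$. By Lemma 1, $f_\nu$ is realized by a consensus gain with $p\nu+m$ states.

Under the substitution $w^p=\zeta/\nu$, the polynomials $f_\nu(w,0)$ converge locally uniformly to $E_\psi(\zeta)$. If $E_\psi(\zeta_0)=0$, Hurwitz's theorem and monotonicity in $n$ give
$$
\liminf_{n\to\infty}\rho_{m,n}^p/n\ge1/(p|\zeta_0|).
$$
Since $E_{t\psi}(\zeta)=E_\psi(t\zeta)$, the restriction $\max_\Lambda|\psi|<1$ does not change the infimum $\zeta_*$. This settles the case $\zeta_*<\infty$.

If $\zeta_*=\infty$, take a nonconstant $\psi\in\Psi$, the level set $S_0$ from (7), and another level set $S_1$. After an affine change of its values, $\psi$ satisfies $\psi(S_0)=0$, $\psi(S_1)=-\beta<0$ and $\max_\Lambda|\psi|<1$. Choose $\epsilon>0$ with $\epsilon\max_\Lambda|v_{S_1}|<1$, and set
$$
\tilde f_\nu(w,\lambda)=f_\nu(w,\lambda)-\epsilon\,v_{S_1}(\lambda)\,w^m(1+\beta w^p)^\nu .
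$$
This has the form (1), since $\deg v_{S_1}\le m$. For $\lambda\in\Lambda$, it equals $f_\nu(w,\lambda)(1-\epsilon v_{S_1}(\lambda)w^m)$, which has no zero in $\overline{\mathbb D}$. It is therefore realized by a consensus gain with $p\nu+2m$ states. By (7),
$$
\tilde f_\nu(w,0)=1-\epsilon w^m(1+\beta w^p)^\nu .
$$
Fix $M>2m/(p\beta)$ and put $w_\nu=(M\log\nu/\nu)^{1/p}$. For large $\nu$,
$$
w_\nu^m(1+\beta w_\nu^p)^\nu\ge\nu^{\beta M/2-m/p},
$$
and the right side tends to infinity. Hence $\tilde f_\nu(\cdot,0)$ has a zero in $(0,w_\nu)$, so $\rho_{m,p\nu+2m}\ge1/w_\nu$. This completes the proof of (b). $\blacksquare$

For $m=s-1$, every linear polynomial is admissible and all $\omega_\lambda$ are nonzero, so the growth is linear. Moreover, $\deg\phi_S<s-1$ is equivalent to
$$
\sum_{\lambda\in S}\ \prod_{\mu\in\Lambda\setminus\{\lambda\}}(\lambda-\mu)^{-1}=0. \tag{8}
$$
For proper $S$, this is a nontrivial algebraic condition, because the sum blows up when a point of $S$ approaches a point outside $S$. A generic spectrum therefore has $d=s-1$. As $m$ increases, its behavior passes directly from bounded to linear to infinite. Fractional exponents arise from the coincidences (8).

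## 4 Dynamic Protocols for Prescribed Agents

In Theorem 1 the agent may be chosen to suit the graph. In this section the agent is prescribed, and the protocol is given memory. Let $y_i=Cx_i$, with $(A,B,C)$ stabilizable and detectable, and consider
$$
e_i=\sum_j\mathcal L_{ij}y_j,\qquad\xi_i(k+1)=A_c\xi_i(k)+B_ce_i(k),\qquad u_i=-C_c\xi_i-D_ce_i .
$$
The agent is called *synchronizable* if some real protocol of this form, of any finite order, brings the states $(x_i,\xi_i)$ to consensus from all initial conditions. Equivalently [1], one controller internally stabilizes $\lambda P$ for all $\lambda\in\Lambda$, where $P(w)=wC(I_n-wA)^{-1}B$. The *rank* of the agent is the rank of $P$ over $\mathbb R(w)$. For state feedback, it equals $\operatorname{rank}B$.

After the controller state of each mode is rescaled by $\lambda$, the modal matrices become $\hat A-\lambda\hat B\hat K$, where
$$
\hat A=\begin{bmatrix}A&0\\B_cC&A_c\end{bmatrix},\qquad\hat B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\hat K=\begin{bmatrix}D_cC&C_c\end{bmatrix}. \tag{9}
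$$
The number of inputs is unchanged, and $\hat A$ retains the eigenvalues of $A$. Lemma 2 and the upper bounds of Theorem 1 therefore apply to all such protocols, with $n$ replaced by the total order.

For the constructions, let $\mathcal R$ be the principal ideal domain of real rational functions without poles in $\overline{\mathbb D}$. Its units are the elements without zeros in $\overline{\mathbb D}$. Let $b_1/a_1,\dots,b_m/a_m$ be the nonzero entries of the Smith–McMillan form over $\mathcal R$ of a rank-$m$ plant $P$. Here $a_i,b_i$ are coprime, $a_{i+1}$ divides $a_i$, and $b_i(0)=0$. Two standard facts are used.

**Fact A** (coprime factorization [18]). Suppose that $X,Y\in\mathcal R^{m\times m}$ and that
$$
M(\lambda)=Y\operatorname{diag}(a_i)+\lambda X\operatorname{diag}(b_i) \tag{10}
$$
has a unit of $\mathcal R$ as its determinant for every $\lambda\in\Lambda$. Then the agent is synchronizable.

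Indeed, $Y(0)$ is invertible, and the causal controller $Y^{-1}X$ stabilizes each $\lambda\operatorname{diag}(b_i/a_i)$. Padding it with zeros and undoing the unimodular transformations gives a controller for every $\lambda P$.

**Fact B** (parity interlacing [17, 18]). If $g,q\in\mathcal R$ are coprime, $q\neq0$, and $g$ is positive at every zero of $q$ in $[-1,1]$, then $g+q\mathcal R$ contains a unit.

**Theorem 2.** Under Assumptions 1 and 2, every stabilizable and detectable agent of rank $m\ge1$ is synchronizable if and only if $m\ge s-1$. If $m\le s-2$, the agent $A=\alpha I_m$, $B=C=I_m$ is not synchronizable for any sufficiently large $\alpha$.

*Proof:* *(i) Sufficiency.* Let $q=\prod_ia_ib_i$. For each $i$, factor $q$ into two coprime parts, the first divisible by $a_i$ and the second by $b_i$. The Bézout identity for these parts provides $\tau_i$ with
$$
\tau_i\in b_i\mathcal R,\qquad1-\tau_i\in a_i\mathcal R,\qquad\tau_i(1-\tau_i)\in q\mathcal R .
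$$
Put $\sigma=\lambda-1$ and $\delta_i=(1-\tau_i)+\lambda\tau_i=1+\sigma\tau_i$. Whenever $H$ is a matrix over $\mathcal R$ that is affine in $\lambda$, the matrix $M=\operatorname{diag}(\delta_i)+qH$ has the form (10).

Given $g_1,\dots,g_{m+1}\in\mathcal R$, let the first row of $H$ have entries $q^{m-j}g_j$, $1\le j\le m$, with $\sigma g_{m+1}$ added to the last one. Let the subdiagonal entries of $H$ be $-\sigma$, and let all its other entries vanish. Expansion along the first row gives
$$
\det M=\prod_{i=1}^m\delta_i+q^mG,\qquad G=\sum_{j=1}^mg_j\,\sigma^{j-1}\prod_{i>j}\delta_i+g_{m+1}\sigma^m .
$$
The polynomial multiplying $g_j$ has degree at most $m$ in $\sigma$, and its lowest term is $\sigma^{j-1}$. These polynomials form a unitriangular basis. Hence $G$ can be any polynomial in $\lambda$ of degree at most $m$ over $\mathcal R$.

At each zero of $q$ in $\overline{\mathbb D}$, every $\tau_i$ equals $0$ or $1$. There, $\prod_i\delta_i$ is a power of $\lambda$, which is positive for $\lambda\in\Lambda$. By Fact B, each $\lambda\in\Lambda$ has some $G_\lambda\in\mathcal R$ for which $\prod_i\delta_i+q^mG_\lambda$ is a unit. Since $s\le m+1$, one polynomial $G$ interpolates all the $G_\lambda$. Fact A now applies.

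*(ii) Necessity.* Let $m\le s-2$, and suppose that the stated agent is synchronizable along a sequence $\alpha\to\infty$. Apply Lemma 2 to (9). Singletons have $\deg\phi_S=s-1>m$, so some block contains two points $\lambda\ne\mu$.

At $w=1/\alpha$, the first $m$ rows of $I-w(\hat A-\lambda\hat B\hat K)$ equal $\lambda\hat K/\alpha$. The other rows do not depend on $\lambda$. Consequently,
$$
\exp\big(h_\lambda(1/\alpha)-h_\mu(1/\alpha)\big)=(\lambda/\mu)^m\ne1 .
$$
By (4), the left side tends to $1$, which is a contradiction. $\blacksquare$

When $s\ge3$, a sufficiently unstable scalar agent thus cannot be synchronized by any protocol of the above form. Nevertheless, $s-1$ decoupled copies of it at each node can be synchronized jointly.

The obstruction in Theorem 2 uses a repeated eigenvalue when $m\ge2$. Call a stabilizable and detectable agent *simple* if every eigenvalue of $A$ of modulus at least one has geometric multiplicity one and is not a transmission zero. Generic agents are simple. Under state feedback, the condition on zeros is automatic.

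**Theorem 3.** Under Assumptions 1 and 2, every simple agent of rank $m\ge1$ is synchronizable if and only if $m\ge d^+$. If $m<d^+$, the real eigenvalues of all synchronizable $m$-input agents are bounded in modulus by a constant depending only on $\Lambda$ and $m$. In that case an open set of agents fails to be synchronizable.

*Proof:* *(i) Sufficiency.* For a simple agent, $a_2,\dots,a_m$ are units, and $a=a_1$ is coprime to $b=\prod_ib_i$. Given $c_0\in a\mathcal R$ and $c_1,\dots,c_m\in\mathcal R$, let $M$ have first row
$$
(c_0+\lambda bc_1,\ \lambda bc_2,\ \dots,\ \lambda bc_m).
$$
For $1\le j<m$, let row $j+1$ have $-\lambda b$ in column $j$, $1$ in column $j+1$, and zeros elsewhere. This matrix has the form (10), and $\det M=\sum_j(\lambda b)^jc_j$.

By Fact A, it suffices to find $\Phi\in\mathcal R[\lambda]$ of degree at most $m$ such that
$$
\Phi\equiv1\pmod{b^m},\qquad\Phi(0)\in a\mathcal R,\qquad\Phi(\lambda)\text{ is a unit for each }\lambda\in\Lambda. \tag{11}
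$$
Choose $S$ with $\deg\phi_S\le m$ and $\phi_S(0)\le0$, and put
$$
g(\lambda)=\phi_S(\lambda)-\epsilon b^{2m}v_S(\lambda).
$$
For small $\epsilon>0$, the element $g(\lambda)$ is a unit for $\lambda\in S$ and is zero for $\lambda\in\Lambda\setminus S$. Moreover, $g(0)=\phi_S(0)-\epsilon b^{2m}$ is nonzero at the zeros of $a$ in $\overline{\mathbb D}$, and negative at the real ones.

The Chinese remainder theorem provides $\chi\in\mathcal R$ with
$$
\chi\equiv1\pmod{b^m},\qquad g(0)\chi\equiv\phi_S(0)-1\pmod a .
$$
This $\chi$ is coprime to $ab^m$ and positive at its zeros in $[-1,1]$. By Fact B, it may be chosen to be a unit. Then $\Phi=\chi g+1-\phi_S$ satisfies the first two conditions in (11). It equals the unit $\chi g(\lambda)$ on $S$ and equals $1$ on $\Lambda\setminus S$, so it satisfies the third.

*(ii) Necessity.* Let $m<d^+$, and suppose that synchronizable $m$-input agents have unbounded real eigenvalues. The polynomials $f(\cdot,0)$ associated with (9) then have real zeros tending to $0$. By the definition of $d^+$, every block supplied by Lemma 2 has $\phi_S(0)>0$.

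Each $f(\cdot,\lambda_S)$ is real and zero-free on $[-1,1]$ and equals $1$ at the origin, so it is positive there. Hence every term of (5) is positive on a fixed real neighborhood of $0$, which is a contradiction. Finally, a simple real eigenvalue beyond the resulting bound persists under small real perturbations of the agent. $\blacksquare$

## 5 Examples

All graphs below are unweighted. Table 1 lists the behavior of $\rho_{m,n}$ for large $n$.

**Table 1: Tolerable instability across communication topologies**

| $\Lambda$ | $d$ | $d^+$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|---|
| $\{1,N\}$ | 1 | 1 | $\sim2n/\log N$ | $\infty$ | $\infty$ | $\infty$ |
| $\{N-3,N-1,N\}$ | 2 | 2 | bounded | $\Theta(n)$ | $\infty$ | $\infty$ |
| $\{2,4,6,8\}$ | 2 | 2 | bounded | $\sim\sqrt{n/\log(3/2)}$ | $\Theta(n)$ | $\infty$ |
| $\{1,2,4,5,6\}$ | 3 | 3 | bounded | bounded | $\Theta((n/\log n)^{1/3})$ | $\Theta(n)$ |
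| $\{1,3,7,9,11\}$ | 3 | 4 | bounded | bounded | $\Theta(n^{1/3})$ | $\Theta(n)$ |

**Example 1: A wide spread without a ceiling.** The star on $N\ge3$ nodes has $\Lambda=\{1,N\}$. For $m=1$, the equation $E_\psi(\zeta)=0$ reads $e^{\zeta(\psi(1)-\psi(N))}=N$, so $\zeta_*=\frac12\log N$. There is no conflict with [5], because the agents may have stable modes.

In contrast, deleting two adjacent edges from the complete graph on $N\ge4$ nodes gives the second row. Its eigenratio tends to one as $N$ grows, yet each such graph imposes a ceiling on single-input agents.

**Example 2: The four-dimensional hypercube.** Here $\Lambda=\{2,4,6,8\}$, and the terms of (8) are proportional to $(1,-3,3,-1)$. The only proper sets with $\deg\phi_S\le2$ are $\{4,6\}$ and its complement, with
$$
\phi_{\{4,6\}}(\lambda)=-(\lambda-2)(\lambda-8)/8 .
$$
For $m=2$, this gives $p=2$ and $E_\psi(\zeta)=3e^{-\zeta\psi(2)}-2e^{-\zeta\psi(4)}$, so $\zeta_*=\frac12\log\frac32$. Every simple agent of rank two is synchronizable, whereas rank three is needed to cover all agents.

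**Example 3: A logarithmic correction on six nodes.** Take a triangle with a pendant node, add an isolated node, and join a sixth node to all five. Then $\Lambda=\{1,2,4,5,6\}$, and the terms of (8) are proportional to $(2,-5,10,-10,3)$. The only vanishing proper subsums correspond to $\{4,5\}$ and $\{1,2,6\}$, with
$$
\phi_{\{1,2,6\}}(\lambda)=\lambda(\lambda-4)(\lambda-5)/12 .
$$
This polynomial vanishes at $0$. For $m=3$, it follows that $p=3$ and $\zeta_*=\infty$.

**Example 4: A ceiling on real instability only.** Consider a directed acyclic graph with one root, whose other in-degrees form the set $\{1,3,7,9,11\}$. Its Laplacian is triangular in a topological order, so this set is $\Lambda$. It is the image of the spectrum in Example 3 under $\lambda\mapsto2\lambda-1$. The two cubic indicators now take the values $21/32$ and $11/32$ at the origin, so $d=3$ and $d^+=4$. Three-input agents with consensus gains can therefore be arbitrarily unstable, but only through non-real eigenvalues.

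## 6 Conclusion

This paper characterized the range of discount factors over which the modal consensus cost can be kept finite. Four exact input thresholds, $d\le d^+\le s-1<s$, were identified. At $d$ inputs the ceiling on instability disappears. At $d^+$, generic agents become synchronizable with memory, and at $s-1$, all stabilizable and detectable agents of that rank do. At $s$, unbounded instability is tolerated at a fixed order.

These results concern the existence of gains and protocols. The constructions use the exact Laplacian eigenvalues, and the protocols need not be stable on their own. No robustness margin or convergence of policy gradient to them is asserted, and the ceiling in Theorem 1(a) is not evaluated.

## Appendix A: Proof of Lemma 1

*Proof:* The polynomial $\det(I_n-wA+tBK)$ has degree at most $\operatorname{rank}BK\le m$ in $t$. Setting $t=\lambda w$ gives (1).

For the converse, write $c_j(w)=\sum_{l=0}^Lc_{jl}w^l$. Take the state $x=(\xi_1,\dots,\xi_L,\eta_1,\dots,\eta_m)$, and abbreviate
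$$
\xi_0=-\sum_{l=1}^Lc_{0l}\xi_l-\eta_1,\qquad\eta_{m+1}=0 .
$$
For $1\le l\le L$ and $1\le j\le m$, define the agent and the gain by
$$
\xi_l(k+1)=\xi_{l-1}(k),\qquad\eta_j(k+1)=u_j(k),\qquad(Kx)_j=-\sum_{l=0}^Lc_{jl}\xi_l-\eta_{j+1}.
$$
The vector $\eta$ is actuated directly, and $\eta_1$ drives a companion system in $\xi$. Hence the agent is controllable.

Adjoin $\xi_0$ as an independent variable, together with its defining equation. Taking the Schur complement of the unit coefficient of $\xi_0$ shows that $\det(I-wF_\lambda)$ is the determinant of the linear forms
$$
\xi_0+\sum_{l=1}^Lc_{0l}\xi_l+\eta_1,\qquad\xi_l-w\xi_{l-1},\qquad\eta_j-\lambda w\Big(\sum_{l=0}^Lc_{jl}\xi_l+\eta_{j+1}\Big).
$$
The last two families are unitriangular in the variables $\xi_1,\dots,\xi_L,\eta_m,\dots,\eta_1$. Eliminating these variables gives $\xi_l=w^l\xi_0$ and $\eta_1=\sum_{j=1}^m(\lambda w)^jc_j(w)\xi_0$. The remaining coefficient of $\xi_0$, and hence the determinant, is (1). $\blacksquare$

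## Appendix B: Proof of Lemma 2

The following result is used.

**Modified Cartan theorem** (Eremenko, Xu and Zhang [15]). For each $s\ge3$ there is $r_s\in(0,1]$ with the following property. Consider a sequence of $s$-tuples $(g_1,\dots,g_s)$ of zero-free holomorphic functions on $\mathbb D$ with $\sum_ig_i=0$. Along a subsequence, the indices can be partitioned into classes such that each class $S$ contains an index $j$ for which, on $|w|<r_s$, the ratios $g_i/g_j$ with $i\in S$ are locally uniformly bounded and $\sum_{i\in S}g_i/g_j\to0$ locally uniformly.

*Proof of Lemma 2:* If $m=s-1$, the partition into singletons suffices. Let $m\le s-2$. Let $Z\subset\mathbb R^\Lambda$ be the nonzero space of vectors $\theta$ such that $\sum_\lambda\theta_\lambda\pi(\lambda)=0$ for every polynomial $\pi$ of degree at most $m$.

By duality, the functional $\theta\mapsto\sum_{\lambda\in S}\theta_\lambda$ vanishes on all of $Z$ exactly when $\deg\phi_S\le m$. Finitely many proper subspaces cannot cover $Z$. Hence $\theta\in Z$ can be fixed so that, for every nonempty $S\subseteq\Lambda$,
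$$
\sum_{\lambda\in S}\theta_\lambda=0\quad\Longrightarrow\quad\deg\phi_S\le m. \tag{12}
$$
Singletons have $\deg\phi_S=s-1>m$, so every $\theta_\lambda$ is nonzero.

The functions $g_\lambda=\theta_\lambda f(\cdot,\lambda)$ are zero-free on $\mathbb D$, and they sum to zero by (1). Let $\Pi$ be the partition given by the modified Cartan theorem. Let $S\in\Pi$, with distinguished index $\mu$. At $w=0$, the sum $\sum_{\lambda\in S}g_\lambda/g_\mu$ equals the fixed number $\sum_{\lambda\in S}\theta_\lambda/\theta_\mu$. This number must therefore be zero, and (12) gives $\deg\phi_S\le m$.

For $\lambda\in S$, the ratios $e^{h_\lambda-h_\mu}$ are uniformly bounded on $|w|\le r_s/2$ and equal $1$ at the origin. The Schwarz lemma gives $|e^{h_\lambda(w)-h_\mu(w)}-1|\le\kappa'|w|$ there, with a uniform constant $\kappa'$. On a smaller disc where $\kappa'|w|\le1/2$, taking logarithms gives $|h_\lambda(w)-h_\mu(w)|\le2\kappa'|w|$. The triangle inequality extends this bound to all pairs in $S$, which proves (4). $\blacksquare$

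## References

[1] J. A. Fax and R. M. Murray. Information flow and cooperative control of vehicle formations. *IEEE Transactions on Automatic Control*, 49(9):1465–1476, 2004.

[2] M. Babazadeh. Federated policy gradient for dynamic consensus: Gradient dominance and topological bounds. arXiv:2611.31804, 2026.

[3] J. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *Advances in Neural Information Processing Systems*, 34:29274–29286, 2021.

[4] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas. Policy gradient for LQR with domain randomization. In *IEEE Conference on Decision and Control*, pages 4174–4181, 2025.

[5] K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Transactions on Automatic Control*, 56(10):2262–2275, 2011.

[6] G. Gu, L. Marinovici, and F. L. Lewis. Consensusability of discrete-time dynamic multiagent systems. *IEEE Transactions on Automatic Control*, 57(8):2085–2089, 2012.

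[7] P. P. Khargonekar and A. Tannenbaum. Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30(10):1005–1013, 1985.

[8] J.-W. Yi, L. Chai, and J. Zhang. Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions. arXiv:2110.09678, 2021.

[9] J. Dai, J.-W. Yi, and L. Chai. Optimal memory scheme for accelerated consensus over multi-agent networks. arXiv:2112.07108, 2021.

[10] A. N. Gündeş. Simultaneous stabilizability of P and KP. *Systems & Control Letters*, 27:129–134, 1996.

[11] V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[12] A. Eremenko. Simultaneous stabilization, avoidance and Goldberg's constants. arXiv:1208.0778, 2012.

[13] M. Vidyasagar and N. Viswanadham. Algebraic design techniques for reliable stabilization. *IEEE Transactions on Automatic Control*, 27(5):1085–1095, 1982.

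[14] B. K. Ghosh and C. I. Byrnes. Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation. *IEEE Transactions on Automatic Control*, 28(6):735–741, 1983.

[15] A. Eremenko, Z. Xu, and T. Zhang. The modified Cartan conjecture. arXiv:2609.23674, 2026.

[16] H. Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Annales scientifiques de l'École Normale Supérieure*, 45:255–346, 1928.

[17] D. C. Youla, J. J. Bongiorno, and C. N. Lu. Single-loop feedback stabilization of linear multivariable dynamical plants. *Automatica*, 10:159–173, 1974.

[18] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[19] J. von zur Gathen and J. R. Roche. Polynomials with two values. *Combinatorica*, 17(3):345–362, 1997.
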